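\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zIP}{z_{IP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The least exact penalty for smooth mixed integer\\ convex optimization over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least penalty parameter $\rho^*$ at which the sharp augmented Lagrangian closes the duality gap of a linearly constrained mixed integer convex program. Assume integral constraint data, the $\ell_1$ penalty, an objective with $L$-Lipschitz gradient, and a continuous relaxation that attains its optimum. We prove that $\rho^*$ differs by at most $5n^3\Delta^3L$ from the least penalty of a single mixed integer \emph{linear} program. Here $n$ is the number of variables and $\Delta$ is the largest subdeterminant. Neither strong convexity nor bounded variables are needed, and the exponent of $\Delta$ is optimal. If the constraints are variable bounds and a fixed number of dualized equations with bounded coefficients, the worst-case difference has order $L\sqrt{n_1}$ for $n_1$ integer variables. We deduce that $\rho^*+L$ equals the classical Lagrangian duality gap plus $L$, up to a factor polynomial in the dimensions and $\Delta$. The basic tool is an optimal bound on the penalty in terms of the gap, which also holds for nonconvex smooth objectives. Finally, when the right-hand side ranges over real vectors, it is undecidable whether $\rho^*$ is locally bounded, even for strictly convex quadratic objectives.
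\end{abstract}

\section{Introduction}
Let $X$ be the set of points of $\Z^{n_1}\times\R^{n_2}$ in a polyhedron, let $f:\R^n\to\R$ with $n=n_1+n_2$, and consider the problem
\[
\textbf{(P)}\qquad \zIP=\inf\{f(x): Ax=b,\ x\in X\}.
\]
Pricing the $m$ equations gives the Lagrangian dual
\[
z^{LD}=\sup_{\lambda\in\R^m}\ \inf_{x\in X}\ f(x)+\lambda^\top(b-Ax),
\]
whose value may be smaller than $\zIP$. The sharp augmented Lagrangian dual also charges for the norm of the residual:
\[
z^{LD+}_\rho=\sup_{\lambda\in\R^m}\ \inf_{x\in X}\ f(x)+\lambda^\top(b-Ax)+\rho\norm{b-Ax}.
\]
A penalty parameter $\rho$ with $z^{LD+}_\rho=\zIP$ is called exact.

Exact norm penalties for rational mixed integer linear programs (MILPs) go back to Blair and Jeroslow \cite{BJ}. Boland and Eberhard \cite{BE} and Feizollahi, Ahmed and Sun \cite{FAS} developed the corresponding duality theory. Gu, Ahmed and Dey \cite{GAD} obtained an exact penalty of polynomial encoding length for convex mixed integer quadratic programs (MIQPs). Bhardwaj, Narayanan and Pathapati \cite{BNP} treated mixed integer convex programs (MICPs) that have bounded integer variables or satisfy a recession condition. Lefebvre and Schmidt \cite{LS} gave conditions for exactness in nonconvex problems, and showed that an exact penalty for an MILP can be computed in polynomial time.

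In terms of the value function, exactness is calmness and the least exact penalty is a calmness modulus \cite{Burke,ISA}. This description does not say how large the modulus is. That question is raised in \cite{BNP}, where an estimate $O(L\beta\gamma/\mu)$ is given for $L$-smooth, $\mu$-strongly convex objectives. The constant $\beta$ depends on the continuous columns, and $\gamma$ depends on $\mu$, $\nabla f(0)$ and two values of $f$. The proof there bounds the slope of the value function on a neighbourhood whose radius is not quantified. The penalty also depends on that radius, and can be arbitrarily larger than the estimate (Remark~\ref{rem:rhs}).

This paper determines what the least penalty depends on when the objective is smooth. The central result is a proximity theorem for dual solutions. For integral data and the $\ell_1$ penalty, replacing a smooth convex objective by its linearization at the relaxed optimum changes the least penalty by at most $L$ times a polynomial in $n$ and the largest subdeterminant. This holds for every multiplier. Proximity theorems for \emph{primal} solutions are classical for linear \cite{CGST,EW} and separable convex objectives \cite{GS,HS}. They fail for general smooth convex objectives unless the condition number is bounded. The dual statement needs no such bound. It leads to upper and lower estimates of the least penalty by the ordinary duality gap.

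Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The last subsection extends the upper bound to convex polynomials of any degree.

\section{Preliminaries}\label{sec:prelim}
Let $\Lambda=\Z^{n_1}\times\R^{n_2}$ and
\[
X_R=\{x\in\R^n:Ex\le e\},\quad X=X_R\cap\Lambda,\quad F_R=\{x\in X_R:Ax=b\},\quad F=F_R\cap\Lambda .
\]
We assume that $m\ge1$ and that $\zIP$ is finite. The infimum need not be attained. The residual of $x$ is $u(x)=b-Ax$. The \emph{gap} of a pair $(\lambda,\rho)\in\R^m\times\R_+$ is
\[
g(\lambda,\rho)=\zIP-\inf_{x\in X}\big(f(x)+\lambda^\top u(x)+\rho\norm{u(x)}\big)\in[0,\infty].
\]
The pair is \emph{exact} if its gap is zero. The least exact penalties are
\[
\rho^*(\lambda)=\inf\{\rho\ge0:g(\lambda,\rho)=0\},\qquad \rho^*=\inf_{\lambda\in\R^m}\rho^*(\lambda).
\]
A subscript, as in $\rho_f^*$ or $g_f$, indicates the objective when two objectives are compared.

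\subsection{Notation}
We write $x=(z,y)$ with $z\in\Z^{n_1}$ and $y\in\R^{n_2}$, and split $A=[A_I\ A_C]$ and $E=[E_I\ E_C]$ accordingly. A superscript $J$ selects a set of rows of $Ex\le e$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz in the Euclidean norm.

The data are \emph{integral} if $A,E,b,e$ are. In that case $\Delta$ is the largest absolute value of a subdeterminant of the stacked matrix $[A;E]$, and $\Delta_C$ is the same quantity for $[A_C;E_C]$. We count the empty determinant, so $1\le\Delta_C\le\Delta$. We call $X$ a \emph{box} if each row of $E$ is a unit vector or its negative. A box may be unbounded.

Two constants describe the continuous part of the constraints. For $z\in\Z^{n_1}$ and a row set $J$, consider the affine subspace
\[
U(z,J)=\{u(z,y): y\in\R^{n_2},\ E^J_Iz+E^J_Cy=e^J\},
\]
which may be empty. Define
\[
\delta=\inf\{\norm{u}: u\in U(z,J)\text{ for some }z,J\text{ with }0\notin U(z,J)\}\in[0,\infty].
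\]
Let $H$ be the least nonnegative number with the following property. For every $J$ and every $w\in A_C(\ker E_C^J)$, there is $d\in\ker E_C^J$ with $A_Cd=w$ and $\norm{d}_2\le H\norm{w}$. The number $H$ is finite and depends only on $A_C$, $E_C$ and the norm.

\section{Main results}\label{sec:main}
The first theorem converts any finite gap into an exact penalty. It requires no convexity, and the dependence of $f$ on the integer variables is arbitrary.

\begin{theorem}\label{thm:gap}
Let $\norm{\cdot}$ be any norm, and let $f(z,\cdot)$ be $L$-smooth for every $z\in\Z^{n_1}$. Assume $\delta>0$, which holds whenever $A$ and $E$ are rational. If $g=g(\lambda,\rho)$ is finite, then
\begin{equation}\label{eq:gap}
\rho^*(\lambda)\le\rho+B(g),\qquad B(g):=\inf_{0<r\le\delta}\Big(\frac gr+\frac{LH^2r}2\Big)\le\frac g\delta+H\sqrt{2Lg}.
\end{equation}
For integral data and the $\ell_1$ norm, $B(g)\le\Delta_C\big(g+\sqrt{2n_2Lg}\big)$.

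The function $B$ is optimal. For all positive reals $\delta,H,L,g$ there is a convex MIQP with these constants for which $\zIP-z^{LD}=g$ and $\rho^*=B(g)$.
\end{theorem}

Since $B(g)\to0$ as $g\to0$, the hypotheses of Theorem~\ref{thm:gap} imply $\rho^*=\inf\{\rho\ge0:z^{LD+}_\rho=\zIP\}$. Thus $\rho^*$ is also the threshold for exactness as defined in the introduction.

The next theorem is the main result. It compares an MICP with one MILP on the same constraints.

\begin{theorem}\label{thm:prox}
Let the data be integral and the norm be $\ell_1$. Let $f$ be convex and $L$-smooth on $\R^n$, and suppose that $f$ attains its minimum over $F_R$ at $x_R$. Put $\ell(x)=f(x_R)+\nabla f(x_R)^\top(x-x_R)$.
\begin{enumerate}[label=(\alph*)]
\item For every $\lambda\in\R^m$, both $\rho_f^*(\lambda)$ and $\rho_\ell^*(\lambda)$ are finite, and
\[
|\rho_f^*(\lambda)-\rho_\ell^*(\lambda)|\le5n^3\Delta^3L .
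\]
Moreover, $\rho^*_\ell(0)\le2n^{3/2}\Delta^2\norm{\nabla f(x_R)}_2$.
\item Let $X$ be a box, and let the entries of $A$ be at most $a\ge1$ in absolute value. There is a constant $C(m,a)$ such that, for every $\lambda$,
\[
|\rho_f^*(\lambda)-\rho_\ell^*(\lambda)|\le C(m,a)\,L\,(1+\sqrt{n_1}).
\]
\item The orders $\Delta^3$ in (a) and $\sqrt{n_1}$ in (b) are optimal, even for the best multiplier. For each odd $\Delta\ge3$ there is an instance with $n=3$, identity Hessian, $\rho_\ell^*=0$ and $\rho_f^*\ge\Delta^3L/8$. For each $n_1\ge2$ there is a quadratic instance of (b) with $m=a=1$, condition number $2$, $\rho_\ell^*=0$ and $\rho_f^*\ge L(\sqrt{n_1-1}-3)/8$.
\end{enumerate}
\end{theorem}

The bounds on the difference involve neither $b$, nor $e$, nor the size of the gradient. For example, if $[A;E]$ is totally unimodular, then linear programming duality gives $\rho_\ell^*=0$. Hence $\rho_f^*\le5n^3L$ in that case.

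Theorem~\ref{thm:prox} also yields a converse to Theorem~\ref{thm:gap}.

\begin{theorem}\label{thm:two}
Under the hypotheses of Theorem~\ref{thm:prox}, the Lagrangian duality gap $g=\zIP-z^{LD}$ is finite, and
\[
\frac{g}{mn^2\Delta^2}-6n^3\Delta^3L\ \le\ \rho^*\ \le\ \Delta_C\big(g+\sqrt{2n_2Lg}\big).
\]
In particular, $\rho^*+L$ and $g+L$ agree up to a factor polynomial in $m$, $n$ and $\Delta$. For fixed $f,A,E$, and any family of integral right-hand sides satisfying the hypotheses, one penalty parameter is exact for the whole family if and only if the gaps are bounded on it.
\end{theorem}

For real right-hand sides $\delta$ can approach zero, and the situation changes. Write $\phi(b)$ for $\zIP$ and $\rho^*[b]$ for $\rho^*$ as functions of $b$, with the remaining data fixed.

\begin{theorem}\label{thm:undec}
Consider rational MIQPs with positive definite Hessian whose feasible right-hand sides $b\in\R^m$ form a polyhedron $\mathcal B$. Each of the following properties is undecidable:
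\begin{enumerate}[label=(\roman*)]
\item $\phi$ is continuous on $\mathcal B$;
\item $\rho^*[b]$ is bounded on every bounded subset of $\mathcal B$;
\item $\rho^*[b]=O(1+\norm b)$ on $\mathcal B$.
\end{enumerate}
This remains true when the numbers of variables and constraints are bounded by a suitable absolute constant.
\end{theorem}

Jeroslow \cite{Jer} proved undecidability for integer programs with quadratic constraints. In Theorem~\ref{thm:undec} all constraints are linear, and the problem for each rational $b$ is solvable. For a rational MILP, continuity of $\phi$ is decidable by quantifier elimination \cite{Weis}.

\begin{remark}\label{rem:rhs}
Take $f=(z^2+y^2)/2$ and $X=\{(z,y)\in\Z\times\R:|y|\le z\}$, and dualize $y=b$ with $0<b<1$. Lemma~\ref{lem:avg} below, applied to $(0,0)$ and $(1,1)$ with weights $1-b$ and $b$, gives $\rho^*\ge(1-b)/(4b)$. The quantity $L\beta\gamma/\mu$ of \cite{BNP} stays bounded as $b\to0$. It therefore has to be read as a bound on the local slope only.
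\end{remark}

\begin{remark}
Theorem~\ref{thm:prox} has no primal counterpart. For $\varepsilon=1/(2k)$ with $k$ a positive integer, the function $(z_1-\varepsilon z_2-\frac12)^2+\varepsilon^3z_2^2$ is $3$-smooth and has real minimizer $(\frac12,0)$. Its value at $(0,-k)$ is $\varepsilon/4$, so every integer minimizer has $|z_2|\ge(1-\sqrt\varepsilon)k$.

The lower bound in Theorem~\ref{thm:two} needs a term in $L$. For $f=(z-\varepsilon y-\frac12)^2$ on $\Z\times\R$ with $y=0$ dualized, $g=1/4$ and $\rho^*\le\varepsilon$.

We do not claim that the factor $n^3$ is optimal. Nonlinear constraints and nonsmooth objectives are outside the scope of these results.
\end{remark}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:avg}
Let $x^1,\dots,x^k\in X$, and let $p_1,\dots,p_k\ge0$ satisfy $\sum_ip_i=1$ and $\sum_ip_iu(x^i)=0$. If $\rho^*<\infty$, then
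\[
\rho^*\sum_ip_i\norm{u(x^i)}\ge\zIP-\sum_ip_if(x^i).
\]
\end{lemma}
\begin{proof}
For an exact pair $(\lambda,\rho)$, average the inequalities $f(x^i)+\lambda^\top u(x^i)+\rho\norm{u(x^i)}\ge\zIP$. The terms in $\lambda$ cancel. Now take the infimum over exact pairs.
\end{proof}

\begin{lemma}\label{lem:const}
If $A$ and $E$ are rational, then $\delta>0$. For integral data and the $\ell_1$ norm, $\delta\ge1/\Delta_C$ and $H\le\sqrt{n_2}\,\Delta_C$. If in addition $X$ is a box, then $H\le\sqrt m\,\Delta_C$.
\end{lemma}
\begin{proof}
Fix $J$. Put $M=[A_C;E_C^J]$ and $r(z)=(b-A_Iz,\ e^J-E_I^Jz)$, and fix a rational basis of the left kernel of $M$. A vector $u$ lies in $U(z,J)$ exactly when $r(z)-(u,0)$ is in the range of $M$. So if $0\notin U(z,J)$, some basis vector $(\alpha,\beta)$ satisfies
\[
\alpha^\top u=(\alpha,\beta)^\top r(z)\ne0\qquad\text{for all }u\in U(z,J).
\]
As $z$ varies, $(\alpha,\beta)^\top r(z)$ stays in a translate of a discrete subgroup of $\R$. Its nonzero values are therefore bounded away from zero. There are finitely many sets $J$ and basis vectors, so $\delta>0$.

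For integral data, Cramer's rule gives an integral basis with entries at most $\Delta_C$ in absolute value. Then $1\le|\alpha^\top u|\le\Delta_C\norm u_1$.

A solvable system $Md=(w,0)$ has a basic solution, and Cramer's rule gives $|d_i|\le\Delta_C\norm w_1$ for it. For a box, first delete the variables that $J$ fixes to zero. A basic solution of the remaining system has at most $m$ nonzero entries.
\end{proof}

Say that $p$ \emph{conforms} to $h$ if, for every row $r$ of $A$, of $E$ and of the identity matrix, $r^\top p$ is zero or has the same sign as $r^\top h$. We use the following immediate consequence throughout. Suppose that $x,x+h\in X_R$, that $h$ is a sum of vectors conforming to it, and that $d$ is the sum of some of them. Then $x+d\in X_R$, and $x+d$ lies coordinatewise between $x$ and $x+h$.

Part (i) of the next lemma is the decomposition of Cook, Gerards, Schrijver and Tardos \cite{CGST}. Bounds independent of $n$, as in (ii), are familiar from \cite{EW}. A crude one suffices here.

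\begin{lemma}\label{lem:dec}
Let the data be integral.
\begin{enumerate}[label=(\roman*)]
\item Every $h\in\R^n$ is a sum $h^0+h^1+\dots+h^k$ of conforming vectors with $\norm{h^j}_\infty\le n\Delta$ for all $j$ and $h^j\in\Z^n$ for $j\ge1$.
\item Every $h\in\Lambda$ is a sum $h^0+h^1+\dots+h^k$ of conforming vectors in $\Lambda$ with $\norm{h^j}_2\le\Gamma$ for all $j$ and $Ah^j\in\Z^m$ for $j\ge1$. One may take $\Gamma=n^{3/2}\Delta$. In the setting of Theorem~\ref{thm:prox}(b), one may instead take $\Gamma$ depending only on $m$ and $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vectors conforming to $h$ form a pointed polyhedral cone. By Cramer's rule it is generated by integral vectors of $\ell_\infty$ norm at most $\Delta$. Write $h=\sum_i\alpha_ic^i$ with $\alpha_i\ge0$, using at most $n$ generators. Take $\lfloor\alpha_i\rfloor$ copies of each $c^i$, and let $h^0$ be the remainder.

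(ii) The value $n^{3/2}\Delta$ follows from (i), since $h\in\Lambda$ forces $h^0\in\Lambda$.

For a box, group the indices $i$ with $h_i\ne0$ by the column of $A$, the sign of $h_i$, and whether the variable is integer. There are at most $N=4(2a+1)^m$ groups. Let $\bar h$ list the sums of $h$ over the groups, and let $\bar A$ have the corresponding columns. Apply (i) to $\bar h$ and $\bar A$, with no matrix $E$. The resulting pieces satisfy $\norm{\bar h^j}_1\le N^2m!\,a^m$. All of them are integral on the groups of integer variables.

For each group $G$, the numbers $|h_i|$, $i\in G$, and the numbers $|\bar h^j_G|$, $0\le j\le k$, have the same sum. Choose a nonnegative matrix with these row and column sums, integral if $G$ consists of integer variables. Its entries, with the sign of the group, define $h^j_i$. Outside the groups put $h_i^j=0$. Then $h^j\in\Lambda$, $Ah^j=\bar A\bar h^j$ and $\norm{h^j}_1=\norm{\bar h^j}_1$. Since $X$ is a box, $h^j$ conforms to $h$. Take $\Gamma=N^2m!\,a^m$.
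\end{proof}

For a decomposition as in (ii), let $S=\{0\}\cup\{j:Ah^j\ne0\}$, and call $d=\sum_{j\in S}h^j$ a \emph{core} of $h$. Conformity gives $\sum_j\norm{Ah^j}_1=\norm{Ah}_1$, and each $j\in S\setminus\{0\}$ contributes at least $1$ to this sum. Hence
\begin{equation}\label{eq:core}
|S|\le1+\norm{Ah}_1,\qquad Ad=Ah,\qquad\norm d_2\le\Gamma(1+\norm{Ah}_1).
\end{equation}

\begin{lemma}\label{lem:near}
Let the data be integral, and let an affine function $\ell$ with gradient $c$ attain its minimum over $F_R$ at $x_R$. Then $\ell$ attains its minimum over $F$ at a point $x^\circ$ with $\norm{x^\circ-x_R}_2\le R$. One may take $R=n^{3/2}\Delta$. In the setting of Theorem~\ref{thm:prox}(b), one may take $R=\sqrt{n_1}+\Gamma(1+m^2a)$.
\end{lemma}
\begin{proof}
The set $\conv F$ is a polyhedron \cite{Meyer}, so $\ell$ has a minimizer $\bar x$ over $F$. The first bound is that of \cite{CGST}. Decompose $\bar x-x_R$ by Lemma~\ref{lem:dec}(i), and put $q=\sum_{j\ge1}h^j\in\Z^n$. Conformity gives $Aq=0$ and $x_R+q\in F_R$, so $c^\top q\ge0$. Hence $x^\circ=\bar x-q=x_R+h^0$ is also optimal over $F$.

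For a box, consider the points with $Ax=b$ whose continuous coordinates equal those of $x_R$, and whose other coordinates lie between the floors and ceilings of those of $x_R$. They form a polytope that contains $x_R$. It is contained in $F_R$ because $e$ is integral. Let $\tilde x$ be a vertex minimizing $\ell$ on it. Then $\tilde x$ minimizes $\ell$ over $F_R$, and at most $m$ of its first $n_1$ coordinates are fractional.

Round these coordinates toward $\bar x$ to obtain $x'\in X$. Then $\norm{x'-x_R}_2\le\sqrt{n_1}$ and $\norm{A(\bar x-x')}_1\le m^2a$. Let $d$ be a core of $\bar x-x'$, and put $q=\bar x-x'-d$. We have $Aq=0$, and $\tilde x+q$ lies coordinatewise between $\tilde x$ and $\bar x$. So $\tilde x+q\in F_R$ and $c^\top q\ge0$. Thus $x^\circ=\bar x-q=x'+d$ is optimal over $F$, and \eqref{eq:core} bounds its distance from $x_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
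A flat charge of $g$ for every nonzero residual would close the gap. We replace that charge by a continuous penalty that is concave enough to exclude minimizers with small nonzero residual. Concave penalties are used in the same way for integrality constraints in \cite{Rag} and for the $\ell_0$ penalty in \cite{SBA}. When all nonzero residuals on $X$ are bounded away from zero, a bound of the type $g/\delta$ is already known; see \cite[Theorem 21]{GAD}.

\begin{proof}[Proof of the bound]
Put $\Phi(x)=f(x)+\lambda^\top u(x)+\rho\norm{u(x)}$. Then $\Phi\ge\zIP-g$ on $X$ and $\Phi\ge\zIP$ on $F$. Fix a finite $r\in(0,\delta]$ and $K>LH^2$. Define the continuous nonnegative function
\[
\chi(s)=\begin{cases}gs/r+Ks(r-s)/2,&0\le s\le r,\\ g,&s\ge r.\end{cases}
\]
We claim that
\begin{equation}\label{eq:chi}
\Phi(x)+\chi(\norm{u(x)})\ge\zIP\qquad\text{for all }x\in X.
\end{equation}

Suppose this fails at $(z,y^0)$. Choose $\varepsilon>0$ so small that $(L+2\varepsilon)H^2<K$ and that
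\[
\Psi(y)=\Phi(z,y)+\chi(\norm{u(z,y)})+\varepsilon\norm y_2^2
\]
satisfies $\Psi(y^0)<\zIP$. On the polyhedron $\{y:(z,y)\in X\}$, the function $\Psi$ is continuous and at least $\zIP-g+\varepsilon\norm y_2^2$. It therefore has a minimizer $y$ there. Put $u=u(z,y)$ and $s=\norm u$. Either of $s=0$ and $s\ge r$ would give $\Psi(y)\ge\zIP$. Hence $0<s<r\le\delta$.

Let $J$ be the set of rows that are tight at $(z,y)$. Then $u\in U(z,J)$, and $s<\delta$ implies $0\in U(z,J)$. So $u\in A_C(\ker E_C^J)$, and there is $d\in\ker E_C^J$ with $A_Cd=u$ and $\norm d_2\le Hs$.

For small $t>0$, both points $(z,y\pm td)$ lie in $X$. Their residuals are $(1\mp t)u$, so the multiplier term and the norm term of $\Phi$ are affine on the segment between them. Consequently
\[
\Psi(y+td)+\Psi(y-td)-2\Psi(y)\le(L+2\varepsilon)t^2\norm d_2^2-Kt^2s^2<0.
\]
This contradicts the minimality of $y$ and proves \eqref{eq:chi}.

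Since $\chi(s)\le(g/r+Kr/2)s$ for all $s\ge0$, we obtain $\rho^*(\lambda)\le\rho+g/r+Kr/2$. Let $K\downarrow LH^2$ and minimize over $r$. The last inequality in \eqref{eq:gap} follows by taking $r=\min\{\delta,\sqrt{2g/(LH^2)}\}$; it is immediate if $g=0$ or $LH^2=0$. Lemma~\ref{lem:const} gives the statements about rational and integral data.
\end{proof}

\begin{proof}[Proof of optimality]
Write $B=B(g)$. Take $z\in\{0,1\}$ and $|y|\le\delta H$, dualize $y/H=0$, and use the absolute value as the norm. The constants of this system are $\delta$ and $H$. Let
\[
f(z,y)=\frac L2\Big(y-\frac{B(2z-1)}{LH}\Big)^2 .
\]
With $s=y/H$ we have $f=\zIP+LH^2s^2/2-B(2z-1)s$ on $X$. By the definition of $B$, the maximum of $Bs-LH^2s^2/2$ over $[0,\delta]$ is $g$. Thus $g(0,0)=g$. The Lagrangian dual function is concave and even, so $\zIP-z^{LD}=g$.

Apply Lemma~\ref{lem:avg} to $(1,Hs)$ and $(0,-Hs)$ with equal weights. It gives $\rho^*\ge B-LH^2s/2$ for $0<s\le\delta$. Letting $s\downarrow0$ and using \eqref{eq:gap}, we get $\rho^*=B$.
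\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}
Optimal solutions for $f$ and for $\ell$ may be far apart. We therefore move only a core of their difference with a given point, and control its cost by a bound on the gradient of $f-\ell$. Convexity enters only through the inequality $f\ge\ell$.

\begin{proposition}\label{prop:main}
Let the data be integral and the norm be $\ell_1$. Let $\ell$, $x_R$ and $R$ be as in Lemma~\ref{lem:near}, and let $\Gamma$ be as in Lemma~\ref{lem:dec}. Let $f=\ell+D$, where $D$ is nonnegative and $L$-smooth on $\R^n$ with $D(x_R)=0$. Put $\eta=L\Gamma(R+\Gamma/2)$. Then, for every $\lambda$,
\[
\rho_f^*(\lambda)\le\rho_\ell^*(\lambda)+(1+\Delta_C)\eta+H\sqrt{2L\eta},\qquad
\rho_\ell^*(\lambda)\le\rho_f^*(\lambda)+(1+\Delta_C)\eta .
\]
\end{proposition}
\begin{proof}
If $L=0$ then $D=0$, so let $L>0$. Let $c$ be the gradient of $\ell$, and let $x^\circ$ be given by Lemma~\ref{lem:near}. Write $v_\ell=\ell(x^\circ)$ and $v_f=\inf_Ff$. Smoothness gives
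\[
0\le D\big(x-\nabla D(x)/L\big)\le D(x)-\norm{\nabla D(x)}_2^2/(2L).
\]
With $\tau=LR^2/2$, it follows that
\begin{equation}\label{eq:grad}
\norm{\nabla D(x)}_2\le LR\qquad\text{whenever }D(x)\le\tau .
\end{equation}
In particular, $\widehat D=\min\{D,\tau\}$ is $LR$-Lipschitz on $\R^n$. Also $\nabla D(x_R)=0$, so $D(x^\circ)\le\tau$ and
\begin{equation}\label{eq:val}
v_\ell\le v_f\le v_\ell+\tau .
\end{equation}
For a pair $(\lambda,\rho)$, put $P(x)=\lambda^\top u(x)+\rho\norm{u(x)}_1$.

\emph{From $\ell$ to $f$.} Let $(\lambda,\rho)$ be exact for $\ell$. Fix $x\in X$, and let $d$ be a core of $x^\circ-x$. Then $x+d\in F$. The point $x^\circ-d$ lies in $X$ and has the same residual as $x$. Exactness at $x^\circ-d$ gives $c^\top d\le P(x)$. Hence
\[
v_f\le f(x+d)\le\ell(x)+P(x)+D(x+d).
\]
Exactness at $x$ and \eqref{eq:val} give $v_f\le\ell(x)+P(x)+\tau$. Combining the two bounds and using \eqref{eq:core},
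\[
v_f\le\ell(x)+P(x)+\widehat D(x+d)\le f(x)+P(x)+LR\norm d_2\le f(x)+P(x)+\eta\big(1+\norm{u(x)}_1\big).
\]
Thus $g_f(\lambda,\rho+\eta)\le\eta$. Theorem~\ref{thm:gap} gives the first inequality.

\emph{From $f$ to $\ell$.} Let $(\lambda,\rho)$ be exact for $f$. Fix $x\in X$ and $\varepsilon>0$, and choose $x^*\in F$ with $f(x^*)\le\min\{v_f+\varepsilon,f(x^\circ)\}$. Since $\ell(x^*)\ge\ell(x^\circ)$, we have $D(x^*)\le D(x^\circ)\le\tau$.

Decompose $x-x^*=\sum_jh^j$ by Lemma~\ref{lem:dec}(ii), with index set $S$ as in \eqref{eq:core}. Each $x^*+h^j$ lies in $X$. By \eqref{eq:grad} and smoothness, $D(x^*+h^j)\le D(x^*)+\eta$. Therefore
\[
v_f\le f(x^*+h^j)+P(x^*+h^j)\le v_f+\varepsilon+c^\top h^j+\eta+P(x^*+h^j).
\]
The vectors $Ah^j$ lie in a common orthant, so $\sum_{j\in S}P(x^*+h^j)=P(x)$. Summing over $j\in S$, with $d=\sum_{j\in S}h^j$, yields
\[
c^\top d+P(x)\ge-(\eta+\varepsilon)\big(1+\norm{u(x)}_1\big).
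\]
Finally $x-d\in F$, so $\ell(x)\ge v_\ell+c^\top d$. Combining these inequalities and letting $\varepsilon\downarrow0$ gives $g_\ell(\lambda,\rho+\eta)\le\eta$. Theorem~\ref{thm:gap}, with smoothness constant $0$, gives the second inequality.
\end{proof}

\begin{proof}[Proof of (a) and (b)]
By convexity, $D=f-\ell$ is nonnegative and $x_R$ minimizes $\ell$ over $F_R$. Put $c=\nabla f(x_R)$.

For $x\in X$ and a core $d$ of $x^\circ-x$, we have $x+d\in F$. So $\ell(x)\ge v_\ell-\Gamma\norm c_2(1+\norm{u(x)}_1)$, that is, $g_\ell(0,\Gamma\norm c_2)\le\Gamma\norm c_2$. Theorem~\ref{thm:gap}, with $\Gamma=n^{3/2}\Delta$, gives
\[
\rho_\ell^*(0)\le(1+\Delta_C)\Gamma\norm c_2\le2n^{3/2}\Delta^2\norm c_2 .
\]
Hence $\rho_\ell^*(\lambda)\le\rho_\ell^*(0)+\norm\lambda_\infty$ is finite. By Proposition~\ref{prop:main}, so is $\rho_f^*(\lambda)$.

For (a), take $\Gamma=R=n^{3/2}\Delta$. Then $\eta=\frac32n^3\Delta^2L$ and $H\le\sqrt n\,\Delta$, so
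\begin{equation}\label{eq:five}
(1+\Delta_C)\eta+H\sqrt{2L\eta}\le3n^3\Delta^3L+\sqrt3\,n^2\Delta^2L\le5n^3\Delta^3L .
\end{equation}
For (b), we have $\Delta_C\le m!\,a^m$. By Lemmas~\ref{lem:const}--\ref{lem:near}, the quantities $H$, $\Gamma$ and $R-\sqrt{n_1}$ can be bounded in terms of $m$ and $a$ alone. Proposition~\ref{prop:main} gives the claim.
\end{proof}

\begin{proof}[Proof of (c)]
In both examples $f(x_R)=0$ and $\nabla f(x_R)=0$. Hence $\ell=0$ and $\rho_\ell^*=\rho_\ell^*(0)=0$.

Let $\Delta\ge3$ be odd. Take $X=\{(z_1,z_2,y)\in\Z^2\times\R:\Delta y=2z_1\}$ and dualize $y-z_2=0$. The largest subdeterminant is $\Delta$. Let $f(x)=\frac12\norm{x-x_R}_2^2$ with $x_R=(\Delta/2,1,1)$, so that $L=1$. The feasible points are the even multiples of $x_R$, which gives $\zIP=1+\Delta^2/8$. The two points
\[
\big((\Delta\pm1)/2,\ 1,\ 1\pm1/\Delta\big)\in X
\]
have residuals $\mp1/\Delta$ and objective value at most $1$. Lemma~\ref{lem:avg} gives $\rho_f^*\ge\Delta^3/8$.

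For the second example put $N=n_1-1$. Take $X=\Z\times\{0,1\}^N$ with coordinates $z_0,\dots,z_N$, and dualize $z_0=0$. Let
\[
f(z)=\frac{z_0^2}2+\frac12\sum_{i=1}^N\Big(z_i-\frac12\Big)^2-\frac{z_0}{3\sqrt N}\sum_{i=1}^N\Big(z_i-\frac12\Big).
\]
The extreme eigenvalues of the Hessian are $2/3$ and $L=4/3$. We have $x_R=(0,\frac12,\dots,\frac12)$ and $\zIP=N/8$. The points $(1,1,\dots,1)$ and $(-1,0,\dots,0)$ have residuals $\mp1$ and objective value $N/8+1/2-\sqrt N/6$. Lemma~\ref{lem:avg} gives $\rho_f^*\ge(\sqrt N-3)/6=L(\sqrt N-3)/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{lemma}\label{lem:local}
For integral data, every $\bar x\in\conv X$ is a convex combination of points of $X$ within $\ell_\infty$ distance $n\Delta$ of $\bar x$.
\end{lemma}
\begin{proof}
Choose a compact axis-parallel cube $Q$ with $\bar x\in\conv(X\cap Q)$. Among all representations $\bar x=\sum_ip_ix^i$ with positive weights summing to $1$ and $x^i\in X\cap Q$, take one that minimizes $\sum_ip_i\norm{x^i}_2^2$. It exists because $\conv\{(x,\norm x_2^2):x\in X\cap Q\}$ is compact.

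Suppose two of its points $x$ and $x+h$ satisfy $\norm h_\infty>n\Delta$. In the decomposition of Lemma~\ref{lem:dec}(i), some coordinate is then nonzero in two pieces. Let $d$ be one of these pieces. Conformity gives $d^\top(h-d)>0$, and both $x+d$ and $x+h-d$ lie in $X\cap Q$.

Move a small weight $\varepsilon$ from $x$ to $x+d$, and the same weight from $x+h$ to $x+h-d$. The mean is unchanged, and the minimized sum decreases by $2\varepsilon\,d^\top(h-d)$. This is a contradiction. So the points are within $n\Delta$ of one another, and hence of their mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Since $\conv X$ is a polyhedron \cite{Meyer}, linear programming duality gives the formula of Geoffrion \cite{Geo},
\[
z^{LD}_\ell=\min\{\ell(x):x\in\conv X,\ Ax=b\}.
\]
Represent a minimizer as in Lemma~\ref{lem:local}. The entries of $A$ are at most $\Delta$ in absolute value, so each point of the representation has $\norm{u(x^i)}_1\le mn^2\Delta^2$. Lemma~\ref{lem:avg} gives $v_\ell-z_\ell^{LD}\le mn^2\Delta^2\rho_\ell^*$.

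Because $f\ge\ell$, we have $z_f^{LD}\ge z_\ell^{LD}$. Together with \eqref{eq:val} and Theorem~\ref{thm:prox}(a), this yields
\[
g\le mn^2\Delta^2\big(\rho_f^*+5n^3\Delta^3L\big)+\tfrac12n^3\Delta^2L\le mn^2\Delta^2\big(\rho_f^*+6n^3\Delta^3L\big).
\]
This proves finiteness and the lower bound. For the upper bound, apply Theorem~\ref{thm:gap} with $\rho=0$ to a sequence of multipliers whose gaps tend to $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}
Consider finite systems of equations of the forms
\begin{equation}\label{eq:dio}
\xi_i=\kappa,\qquad \xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=\xi_k,
\end{equation}
with integer constants $\kappa$ and positive integer unknowns $\xi_1,\dots,\xi_N$. By Matiyasevich's theorem \cite{Mat}, there is a fixed polynomial equation with one parameter whose solvability in positive integers is undecidable. Naming its intermediate sums and products shows that solvability of \eqref{eq:dio} is undecidable, even with boundedly many unknowns and equations.

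\begin{lemma}\label{lem:bil}
From a system \eqref{eq:dio} one can compute functions
\[
q_j(\xi,\alpha)=\xi^\top(M_j\alpha+p_j)+s_j^\top\alpha+r_j,\qquad j=1,\dots,\nu,
\]
on $\mathcal B=[1,\infty)^N\times[0,1]^K$, with integer coefficients, such that the following holds. The system is solvable if and only if $q:=\min_jq_j$ is positive at a point of $\mathcal B$ with $\xi\in\Z^N$. In that case the point can be taken rational. The numbers $K$ and $\nu$ are at most five times the number of equations.
\end{lemma}
\begin{proof}
Replace each linear equation by the two strict inequalities saying that its sides differ by less than $1$. For each product $\xi_i\xi_j=\xi_k$, introduce two coordinates $\sigma,\omega$ of $\alpha$ and require
\[
|\sigma\xi_i-1|<\omega,\qquad|\sigma\xi_k-\xi_j|<\omega,\qquad\omega(\xi_i+\xi_k)<1 .
\]
These are five inequalities of the stated form. They imply
\[
|\xi_k-\xi_i\xi_j|=|\xi_i(\sigma\xi_k-\xi_j)-\xi_k(\sigma\xi_i-1)|<1,
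\]
so the product equation holds if $\xi$ is integral. Conversely, if the equation holds, take $\sigma=1/\xi_i$ and $\omega=1/(2\xi_i+2\xi_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The three properties do not depend on the norm, so we use $\ell_1$. The MIQP has continuous variables $\xi\in\R^N$ and $\alpha,\alpha^0,\dots,\alpha^\nu\in\R^K$, and integer variables $z\in\Z^N$ and $w_0,\dots,w_\nu$. The set $X$ is given by
\[
\xi\ge\mathbf 1,\quad w\ge0,\quad\sum_{j=0}^\nu w_j=1,\quad0\le\alpha^j\le w_j\mathbf 1,\quad\alpha=\sum_{j=0}^\nu\alpha^j,\quad\norm{z-\xi}_\infty\le1-w_0 .
\]
The dualized equations are $(\xi,\alpha)=b$. The objective is
\begin{align*}
f={}&T\Big(\norm\xi_2^2+\norm\alpha_2^2+\norm{z-\xi}_2^2+\norm w_2^2+\sum_{j=0}^\nu\norm{\alpha^j}_2^2\Big)\\
&+\sum_{j=1}^\nu\Big(\xi^\top(M_j\alpha^j+p_jw_j)+s_j^\top\alpha^j+r_jw_j\Big).
\end{align*}
The form multiplied by $T$ is positive definite. So we can compute an integer $T$ for which $f$ has a positive definite Hessian.

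The feasible right-hand sides are exactly the points of $\mathcal B$. At a point of $X$, one $w_j$ equals $1$, the copy $\alpha^j$ equals $\alpha$, and the other copies vanish. If $j\ge1$, the second line of $f$ equals $q_j(\xi,\alpha)$, and the best $z$ is an integer vector nearest to $\xi$. If $j=0$, the second line vanishes and $z=\xi$. Put
\[
\phi_0(\xi,\alpha)=T\big(\norm\xi_2^2+2\norm\alpha_2^2+\dist(\xi,\Z^N)^2+1\big),
\]
where the distance is Euclidean. For $b=(\xi,\alpha)\in\mathcal B$ we obtain
\[
\phi(b)=\phi_0(b)+\begin{cases}\min\{q(b),0\},&\xi\in\Z^N,\\ q(b),&\xi\notin\Z^N.\end{cases}
\]

\emph{Suppose \eqref{eq:dio} has no solution.} By Lemma~\ref{lem:bil}, $\phi=\phi_0+q$ on $\mathcal B$. This function is continuous, and its Lipschitz constant on the ball of radius $s$ about the origin is $O(1+s)$. So there is a constant $C$ such that
\begin{equation}\label{eq:calm}
\phi(b')\ge\phi(b)-C(1+\norm b)\norm{b'-b}
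\end{equation}
for all $b,b'\in\mathcal B$ with $\norm{b'-b}\le1+\norm b$. After enlarging $C$, the inequality holds for the remaining pairs too, because $f$ is bounded below and $\phi(b)=O((1+\norm b)^2)$. Since $f(x)\ge\phi(Ax)$ on $X$, inequality \eqref{eq:calm} shows that $(0,C(1+\norm b))$ is an exact pair. Thus (i), (ii) and (iii) hold.

\emph{Suppose \eqref{eq:dio} has a solution.} Take $b^0\in\mathcal B$ with integral $\xi$ and $q(b^0)>0$. Obtain $b^t$ by adding $t$ to the first coordinate of $b^0$. As $t\downarrow0$ we have $\phi(b^t)\to\phi(b^0)+q(b^0)$, so (i) fails.

For the right-hand side $b^t$ with $0<t<1$, apply Lemma~\ref{lem:avg} to optimal solutions for $b^0$ and $b^1$, with weights $1-t$ and $t$. This gives
\[
\rho^*[b^t]\ge\frac{\phi(b^t)-(1-t)\phi(b^0)-t\phi(b^1)}{2t(1-t)}\longrightarrow\infty\qquad(t\downarrow0).
\]
So (ii) and (iii) fail as well.

An algorithm for any one of the three properties would therefore decide \eqref{eq:dio}. The dimensions of the MIQP depend only on the numbers of unknowns and equations in \eqref{eq:dio}.
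\end{proof}

\subsection{A Special Case: Convex Polynomial Objectives}
A convex polynomial of degree above two is not $L$-smooth for any $L$. Nevertheless, its curvature near the relaxed optimum controls the penalty. We use two published results.

The first is Wilhelmsen's inequality \cite{Wil}. If $p$ is a polynomial of degree at most $k$ and $W$ is a convex body of minimal width $w$, then $\max_W\norm{\nabla p}_2\le(4k^2/w)\max_W|p|$.

The second is due to Slot, Steurer and Wiedmer \cite[Theorem 1.1]{SSW}. A rational convex polynomial that is bounded below on a nonempty rational polyhedron has a minimizer there of norm at most $2^{\operatorname{poly}(s)}$. Here $s$ is the input length, with exponents encoded in unary.

\begin{proposition}\label{prop:poly}
Let the data be integral and the norm be $\ell_1$. Let $f$ be a convex polynomial of degree $k$ that attains its minimum over $F_R$ at $x_R$, and let $\ell$ be its linearization there. Let $L_0$ be the largest spectral norm of $\nabla^2f$ on the Euclidean ball of radius $R=n^{3/2}\Delta$ about $x_R$. Then
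\[
\rho_f^*(\lambda)\le\rho_\ell^*(\lambda)+60k^4n^3\Delta^3L_0\qquad\text{for every }\lambda .
\]
If $f$ is rational, then $\rho_f^*(0)\le2^{\operatorname{poly}(s)}$.
\end{proposition}
\begin{proof}
If $L_0=0$, then $f=\ell$. Otherwise put $D=f-\ell$ and $\tau=L_0R^2/2$. We have $D\le\tau$ on the ball, so the convex set $W=\{x:D(x)\le2\tau\}$ contains it. Intersect $W$ with larger concentric balls. Apply Wilhelmsen's inequality on these bodies, first to $D$ and then to its directional derivatives. This gives
\[
\norm{\nabla D}_2\le4k^2\tau/R,\qquad\norm{\nabla^2D}_2\le8k^4\tau/R^2\qquad\text{on }W .
\]

Define $\theta$ on $\R_+$ by $\theta(0)=0$ and $\theta'(t)=\min\{1,\max\{0,2-t/\tau\}\}$. Put $\widetilde D=\theta\circ D$. The gradient $\theta'(D)\nabla D$ is locally Lipschitz and vanishes outside $W$. Almost everywhere, its derivative has norm at most
\[
8k^4\tau/R^2+(4k^2\tau/R)^2/\tau=12k^4L_0 .
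\]
So $\widetilde D$ is nonnegative and $12k^4L_0$-smooth, and it vanishes at $x_R$.

The function $\tilde f=\ell+\widetilde D$ satisfies $\tilde f\le f$, and we claim that it has the same infimum over $F$. Let $x\in F$. If $D(x)\le\tau$, then $\tilde f(x)=f(x)$. Otherwise $\tilde f(x)\ge\ell(x^\circ)+\tau\ge f(x^\circ)$, with $x^\circ$ from Lemma~\ref{lem:near}. This proves the claim.

Every exact pair for $\tilde f$ is therefore exact for $f$. Proposition~\ref{prop:main} and \eqref{eq:five}, applied to $\tilde f$, give the inequality.

For rational $f$, choose $x_R$ of norm at most $2^{\operatorname{poly}(s)}$. Then $\Delta$, $L_0$ and $\norm{\nabla f(x_R)}_2$ are all at most $2^{\operatorname{poly}(s)}$. The bound on $\rho_\ell^*(0)$ from Theorem~\ref{thm:prox}(a), applied to the affine objective $\ell$, completes the proof.
\end{proof}

The last statement extends the polynomial encoding bound of \cite{GAD} from convex quadratic objectives to convex polynomials of every degree.

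\begin{thebibliography}{99}
\bibitem{BNP} A. Bhardwaj, V. Narayanan, and A. Pathapati, \emph{Exact augmented Lagrangian duality for mixed integer convex optimization}, arXiv:2209.13326.
\bibitem{BJ} C. E. Blair and R. G. Jeroslow, \emph{An exact penalty method for mixed-integer programs}, Math. Oper. Res., 6 (1981), pp. 14--18.
\bibitem{BE} N. L. Boland and A. C. Eberhard, \emph{On the augmented Lagrangian dual for integer programming}, Math. Program., 150 (2015), pp. 491--509.
\bibitem{Burke} J. V. Burke, \emph{Calmness and exact penalization}, SIAM J. Control Optim., 29 (1991), pp. 493--497.
\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Program., 34 (1986), pp. 251--264.
\bibitem{EW} F. Eisenbrand and R. Weismantel, \emph{Proximity results and faster algorithms for integer programming using the Steinitz lemma}, ACM Trans. Algorithms, 16 (2020), Article 5.
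\bibitem{FAS} M. J. Feizollahi, S. Ahmed, and A. Sun, \emph{Exact augmented Lagrangian duality for mixed integer linear programming}, Math. Program., 161 (2017), pp. 365--387.
\bibitem{Geo} A. M. Geoffrion, \emph{Lagrangean relaxation for integer programming}, Math. Program. Study, 2 (1974), pp. 82--114.
\bibitem{GS} F. Granot and J. Skorin-Kapov, \emph{Some proximity and sensitivity results in quadratic integer programming}, Math. Program., 47 (1990), pp. 259--268.
\bibitem{GAD} X. Gu, S. Ahmed, and S. S. Dey, \emph{Exact augmented Lagrangian duality for mixed integer quadratic programming}, SIAM J. Optim., 30 (2020), pp. 781--797. Theorem numbers refer to arXiv:1907.00920.
\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar, \emph{Convex separable optimization is not much harder than linear optimization}, J. ACM, 37 (1990), pp. 843--862.
\bibitem{Jer} R. G. Jeroslow, \emph{There cannot be any algorithm for integer programming with quadratic constraints}, Oper. Res., 21 (1973), pp. 221--224.
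\bibitem{LS} H. Lefebvre and M. Schmidt, \emph{Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization}, Optimization Online, 2024.
\bibitem{Mat} Y. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{Meyer} R. R. Meyer, \emph{On the existence of optimal solutions to integer and mixed-integer programming problems}, Math. Program., 7 (1974), pp. 223--235.
\bibitem{Rag} M. Raghavachari, \emph{On connections between zero-one integer programming and concave programming under linear constraints}, Oper. Res., 17 (1969), pp. 680--684.
\bibitem{SSW} L. Slot, D. Steurer, and M. Wiedmer, \emph{Hesse's redemption: efficient convex polynomial programming}, arXiv:2511.03440, 2025.
\bibitem{SBA} E. Soubies, L. Blanc-F\'eraud, and G. Aubert, \emph{A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem}, SIAM J. Imaging Sci., 8 (2015), pp. 1607--1639.
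\bibitem{ISA} \emph{Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation}, arXiv:2612.34844, 2026.
\bibitem{Weis} V. Weispfenning, \emph{Mixed real-integer linear quantifier elimination}, in Proc. ISSAC 1999, pp. 129--136.
\bibitem{Wil} D. R. Wilhelmsen, \emph{A Markov inequality in several dimensions}, J. Approx. Theory, 11 (1974), pp. 216--220.
\end{thebibliography}
\end{document}
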